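# Measuring the Optimal Monotone Error with a Constant Number of Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $n$ points in $\mathbb{R}^d$ with known coordinates and hidden binary labels, and let $k^*$ be the smallest number of mistakes that a monotone classifier can make on them. Tao and Wang (PODS'21) showed that the number of label probes needed to *find* a good classifier is governed by the dominance width, which can be linear in $n$ even in the plane. The dimensionality plays no role in their probing bounds. We ask whether low dimensionality helps if one only wants to know *how good* the best classifier is.

The answer changes between three and four dimensions. For every point set with $d\le 3$, $\mathrm{poly}(1/\epsilon)$ probes distinguish $k^*=0$ from $k^*\ge\epsilon n$, and a number of probes depending only on $\epsilon$ estimates $k^*$ within $\epsilon n$. The reason is structural: the max-flow network of Tao and Wang can be cut down to $n\cdot\mathrm{poly}(1/\epsilon)$ edges *before any label is seen*, while its value is preserved within $\epsilon n$ under all $2^n$ labelings. For every fixed $d\ge 4$ and small constant $\epsilon$, both probing problems have complexity $(\log n)^{\Theta(1)}$, even for adaptive algorithms.

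## 1 INTRODUCTION

In entity matching, a monotone classifier turns a few similarity scores into a verdict. Training one requires many labels from human experts, and the effort is wasted if the scores admit no accurate monotone rule. It is therefore natural to evaluate a choice of scores before paying for the training. This paper determines in which dimensions the evaluation can be done at a cost independent of the data size.

### 1.1 Problem Definitions

We adopt the model of Tao and Wang [16]. Let $P$ be a set of $n$ points in $\mathbb{R}^d$, each with a hidden label 0 or 1. Write $q\preccurlyeq p$ if $q_j\le p_j$ on every axis $j$. A function $h:\mathbb{R}^d\to\{0,1\}$ is *monotone* if $q\preccurlyeq p$ implies $h(q)\le h(p)$. Denote by $k^*$ the minimum, over monotone $h$, of the number of points $p\in P$ with $h(p)\ne label(p)$. An algorithm sees all coordinates and pays one *probe* per label revealed. The *width* $w$ is the size of a largest antichain of $P$.

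**Problem 1 (testing):** With probability at least 2/3, accept if $k^*=0$ and reject if $k^*\ge\epsilon n$.

**Problem 2 (error estimation):** With probability at least 2/3, return a number within $\epsilon n$ of $k^*$.

A *dominance pair* is a pair $(q,p)$ of distinct points of $P$ with $q\preccurlyeq p$. It is *violated* if $label(q)=1$ and $label(p)=0$. A *matching* is a set of dominance pairs, no two of which share a point. For a set $H$ of dominance pairs, let $k_H$ be the size of a largest matching of violated pairs in $H$. Equivalently, $k_H$ is the value of the unit-weight flow network in [16, Section 5] when only the type-3 edges in $H$ are kept.

**Problem 3 (label-oblivious sparsification):** From the coordinates alone, choose a small $H$ such that $k_H\ge k^*-\epsilon n$ under every labeling.

**Math conventions.** Throughout, $0<\epsilon\le1/2$. A family of sets is *laminar* if any two members are nested or disjoint.

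### 1.2 Previous Results

A classifier with error at most $(1+\epsilon)k^*$ can be found with $\tilde O(w/\epsilon^2)$ probes [16], and the dependence on $w$ is necessary [14, 15]. That algorithm learns errors only up to an unknown common offset, so it does not report $k^*$.

For Problem 1, Fischer et al. [8] gave a tester with $O(\sqrt{n/\epsilon})$ probes on any partial order, and constant-probe testers for special orders such as rooted trees. They also proved a non-adaptive lower bound of $n^{\Omega(1/\log\log n)}$ for general orders, using Ruzsa–Szemerédi graphs. Tao [15] obtained $O(w\log(1+n/w)+1/\epsilon)$ probes. Both general upper bounds can be polynomial in $n$ in the plane.

Size-independent testers are known for full grids and product distributions [2, 7], but they rely on the product structure. The distribution-free tester of Halevy and Kushilevitz [10] has polylogarithmic cost in fixed dimension and may query anywhere in a grid. We know of no earlier size-independent bound for arbitrary point sets, even when $d=2$.

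Problem 3 asks for a *matching cover* in the sense of Goel, Kapralov, and Khanna [9], who related such covers to Ruzsa–Szemerédi graphs by duality. We use the same kind of duality.

The closest geometric work concerns the Zarankiewicz problem. For fixed $t$, a $K_{t,t}$-free bipartite dominance graph has $O(n)$ edges in $\mathbb{R}^3$, but can have $\Omega(n\log n/\log\log n)$ edges in $\mathbb{R}^4$ [3, 4, 5]. The linear bound does not apply to our inputs, which may contain large bicliques at many scales.

### 1.3 Our Results

We first show that a constant cost is out of reach in four dimensions.

**Theorem 1.** *Let $\epsilon=1/100$. For infinitely many $n$, there is a set of $n$ points in $\mathbb{R}^4$ on which Problems 1 and 2 require $\Omega(\sqrt{\log n/\log\log n})$ probes, even for adaptive algorithms with two-sided error. On the same set, Problem 3 requires $|H|=\Omega(n\log n/\log\log n)$.*

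Our main result says that nothing of the kind happens in lower dimensions.

**Theorem 2.** *For every set $P$ of $n$ points in $\mathbb{R}^d$ with $d\le3$:*

1. *Problem 1 can be solved with $\mathrm{poly}(1/\epsilon)$ non-adaptive probes and one-sided error;*
2. *Problem 2 can be solved with $(1/\epsilon)^{O(1/\epsilon^2)}$ probes;*
3. *Problem 3 has a solution in which every point lies in $\mathrm{poly}(1/\epsilon)$ pairs.*

A simpler argument shows that Theorem 1 is tight up to the exponent of $\log n$.

**Theorem 3.** *For every fixed $d$, Problem 1 can be solved with $O(\epsilon^{-2}\log^{2d-2}n)$ probes and Problem 2 with $(\epsilon^{-1}\log n)^{O(d/\epsilon^2)}$ probes. Problem 3 has a solution of size $O(\epsilon^{-2}n\log^{2d-2}n)$.*

We add three comments.

- The bounds of Theorem 2 involve neither $n$ nor $w$. Their exponents are large, and we have not optimized them.
- For fixed $\epsilon$, the algorithms of Theorem 2 run in time polynomial in $n$ (Appendix A).
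- The proof uses a geometric fact that may have other applications. On an antichain in $\mathbb{R}^3$, every octant is a union of $O(1)$ three-sided ranges, taken over four fixed orderings of the points (Lemma 13).

## 2 PRELIMINARIES

**Matchings.** We need two known results.

**Lemma 4 ([8]; also [16, Section 5]).** *$k^*$ equals the size of a largest matching of violated pairs.*

**Lemma 5 ([17]).** *In an $n$-vertex graph of maximum degree $D$, the maximum matching size can be estimated within $\epsilon n$, with any constant success probability, by $D^{O(1/\epsilon^2)}(1/\epsilon)^{O(1/\epsilon)}$ adjacency-list queries.*

**Detectors.** Call a matching *large* if it has at least $\epsilon n$ pairs. We assume that a large matching exists, since all three problems are trivial otherwise. Let $low(M)$ and $up(M)$ be the sets of lower and upper ends of a matching $M$.

A distribution $\pi$ on dominance pairs is an *$(\epsilon,\delta)$-detector* if, for every large $M$,
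$$\Pr_{(q,p)\sim\pi}[\,q\in low(M)\text{ and }p\in up(M)\,]\ \ge\ \delta .$$
Note that $(q,p)$ itself need not belong to $M$.

**Lemma 6.** *An $(\epsilon,\delta)$-detector yields:*

1. *a non-adaptive one-sided tester with $O(1/\delta)$ probes;*
2. *a set $H$ of size $O(n/\delta)$ and maximum degree $8/(\epsilon\delta)$ such that $k_H\ge k^*-2\epsilon n$ under every labeling;*
3. *an estimate of $k^*$ within $3\epsilon n$ using $(\epsilon\delta)^{-O(1/\epsilon^2)}$ probes.*

*Proof.* (1) If $k^*\ge\epsilon n$, then by Lemma 4 a pair drawn from $\pi$ is violated with probability at least $\delta$.

(2) Draw a set $H_0$ of $\lceil3n/\delta\rceil$ independent pairs from $\pi$. There are at most $3^n$ possibilities for $(low(M),up(M))$. So with probability at least $1-3^ne^{-3n}>0.8$, the set $H_0$ meets $low(M)\times up(M)$ for every large $M$. At most $\epsilon n$ points have degree above $8/(\epsilon\delta)$ in $H_0$. Call them *heavy*, and delete their pairs to obtain $H$.

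Fix a labeling. By König's theorem, some set $C$ of $k_H$ points covers the violated pairs of $H$. A matching of violated pairs that avoids $C$ and the heavy points cannot be large, because $H$ would then contain an uncovered violated pair. Hence $k^*\le k_H+2\epsilon n$.

(3) Apply Lemma 5 to the graph of violated pairs of $H$. An adjacency list costs $O(1/(\epsilon\delta))$ probes. □

## 3 REPAIRING RANDOM LABELINGS

### 3.1 The Rationale

A detector can fail to exist only if some random labeling has a large optimal error although each individual pair is rarely violated. We rule this out by showing that rare violations can be removed at little cost to every point.

Let $G$ be a finite bipartite graph with sides $A$ and $B$, and let $N(b)\subseteq A$ be the neighborhood of $b\in B$. An *assignment* consists of events $X_a$ ($a\in A$) and $Z_b$ ($b\in B$) in a finite probability space. Its *overlap* is the maximum of $\Pr[X_a\cap Z_b]$ over the edges $ab$.

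An *$\epsilon$-repair* removes from each event a subset of probability at most $\epsilon$, so that the two events of every edge become disjoint. A class of graphs is *repairable* if there is a constant $c$ with the following property:

> for every graph in the class and every $\epsilon$, each assignment with overlap at most $\epsilon^c$ has an $\epsilon$-repair.

The definition is symmetric in the two sides, and isolated vertices are irrelevant to it. Moreover, if $G$ is a union of $m$ graphs, then intersecting $(\epsilon/m)$-repairs for these graphs gives an $\epsilon$-repair for $G$.

Let $G_P$ be the graph whose sides are two copies of $P$, with an edge $ab$ whenever $a\preccurlyeq b$.

**Lemma 7.** *If every assignment on $G_P$ with overlap at most $\delta$ has an $(\epsilon/3)$-repair, then an $(\epsilon,\delta)$-detector exists.*

*Proof.* Take any distribution on large matchings $M$. Set $X_q=\{q\in low(M)\}$ and $Z_p=\{p\in up(M)\}$, so that $X_p\cap Z_p=\emptyset$.

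Suppose that $\Pr[X_q\cap Z_p]\le\delta$ for all dominance pairs, and take a repair. For each $(q,p)\in M$, the outcome $M$ is removed from $X_q$ or from $Z_p$. Thus every outcome is removed from at least $\epsilon n$ events. But the expected number of removals is at most $2n\cdot\epsilon/3$, a contradiction.

Hence, against every distribution on large matchings, some dominance pair succeeds with probability above $\delta$. The minimax theorem gives $\pi$. □

### 3.2 Laminar Graphs and Proof of Theorem 3

Call $G$ *laminar* if the sets $N(b)$ form a laminar family.

**Lemma 8.** *On a laminar graph, every assignment with overlap at most $\epsilon^2$ has an $\epsilon$-repair.*

*Proof.* Process the non-isolated $b$ in non-increasing order of $|N(b)|$. Let $U_b$ be the union of $Z_{b'}$ over the previously *selected* $b'$ with $N(b')\supseteq N(b)$. If $\Pr[Z_b\setminus U_b]>\epsilon$, select $b$. Otherwise, replace $Z_b$ by $Z_b\cap U_b$.

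The selected neighbors of a vertex $a$ have nested neighborhoods. Each of them adds probability more than $\epsilon$ to the union of the earlier ones, so there are at most $1/\epsilon$ of them. Removing their events from $X_a$ costs at most $\epsilon$. It also makes $X_a$ disjoint from the remaining event of every neighbor. □

*Proof of Theorem 3.* Replace coordinates by ranks in $\{0,\dots,n-1\}$. Then turn rank $i$ into $2i$ on side $A$ and into $2i+1$ on side $B$. The resulting numbers have $L=\lceil\log_2 2n\rceil$ bits.

Classify the edges of $G_P$ by the most significant differing bit on each of the first $d-1$ axes. Within one class, $A$ splits into groups with prescribed prefixes, and each $N(b)$ is the part of one group below a threshold on axis $d$. So $G_P$ is a union of $L^{d-1}$ laminar graphs.

Lemmas 7 and 8 give a detector with $\delta=(\epsilon/(3L^{d-1}))^2$. Apply Lemma 6 and rescale $\epsilon$. □

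### 3.3 A Reduction Framework

To remove the dependence on $n$, we will enlarge neighborhoods slightly so that they become simpler. A *$K$-grading* is a function $\lambda:2^A\to\{0,\dots,K\}$ that is monotone under inclusion. A set $R\subseteq A$ is *free* for $b$ if $\lambda(R)=\lambda(R\cap N(b))$.

We say that a class $\mathcal G$ *reduces to* a class $\mathcal G'$ if the following holds for every $G\in\mathcal G$, every $K\ge1$, and every $K$-grading. There are $m=O(K)$ graphs on $(A,B)$, each in $\mathcal G'$ up to isolated vertices and swapping sides, whose neighborhoods $N_1,\dots,N_m$ satisfy
$$N(b)\ \subseteq\ \bigcup_{i=1}^m N_i(b)\ \subseteq\ N(b)\cup R_b\cup R'_b \tag{1}$$
for every $b$, where $R_b$ and $R'_b$ are free for $b$ (and possibly empty).

It is essential that each $b$ uses only two free sets, however large $m$ is.

**Lemma 9.** *A class that reduces to a repairable class is repairable.*

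*Proof.* Let $c'$ be the exponent of the repairable class. Put $K=\lceil16/\epsilon\rceil$, let $m=O(K)$ bound the number of graphs, and set
$$\epsilon'=\frac{\epsilon}{2m},\qquad \eta=\frac{(\epsilon')^{c'}}2,\qquad \delta=\frac{\epsilon\eta}8 .$$
Then $\delta\ge\epsilon^{O(1)}$. Given an assignment with overlap at most $\delta$, write $X_S=\bigcup_{a\in S}X_a$ and define
$$g(R)=\max_{S\subseteq R}\big(\Pr[X_S]-\eta|S|\big). \tag{2}$$
The function $g$ is monotone with values in $[0,1]$. Apply the reduction to the grading $\lambda=\lceil Kg\rceil$.

Consider a set $R$ that is free for $b$, so that $g(R)\le g(R\cap N(b))+1/K$. Let $S$ attain $g(R\cap N(b))$. Then $|S|\le1/\eta$, and hence $\Pr[X_S\cap Z_b]\le\delta/\eta$.

While some $a\in R$ has $\Pr[X_a\setminus X_S]>2\eta$, add $a$ to $S$. Each addition raises the score in (2) by at least half of the probability added. Therefore $\Pr[X_S]$ grows by at most $2/K$ in total.

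Remove the final $X_S$ from $Z_b$. This costs at most $\delta/\eta+2/K\le\epsilon/4$. Afterwards, $\Pr[X_a\cap Z_b]\le2\eta$ for all $a\in R$.

Do this for $R_b$ and $R'_b$, for every $b$. By (1), the overlap on each of the $m$ graphs is now at most $2\eta=(\epsilon')^{c'}$. Intersecting their $\epsilon'$-repairs costs a further $m\epsilon'=\epsilon/2$ per event. □

## 4 FROM LAMINAR GRAPHS TO 3D SPACE

### 4.1 Three Intermediate Classes

Suppose that each $a\in A$ has a real *height* $y_a$, and write $C[t]=\{a\in C: y_a\le t\}$. We call $G$

- *vertical* if $A$ is mapped to the nodes of a rooted forest, and each $N(b)$ is the preimage of a downward path;
- *capped* if each $N(b)$ has the form $C[t]$, with $C$ from a fixed laminar family;
- *three-sided* if each $N(b)$ has the form $I[t]$, with $I$ an interval of a fixed linear order on $A$.

The decompositions in Lemmas 10 and 12 are in the spirit of Simon's factorization forests [13] and Colcombet's version for trees [6].

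**Lemma 10.** *Vertical graphs reduce to laminar graphs.*

*Proof.* Write $[u,v]$ for the path from $u$ down to $v$, and identify a path with its preimage.

For each $i\in\{0,\dots,K\}$, cut the forest into *$i$-components* from the top down. A node $v$ joins the component of its parent if $\lambda([r,v])\le i$, where $r$ is that component's root. Otherwise $v$ starts a new component.

We cover $N(b)$ from the bottom up. Let $[u,v]$ be the part not yet covered, let $i=\lambda([u,v])$, and let $r$ be the root of the $i$-component of $v$. Output $[r,v]$.

- If $r$ is a proper ancestor of $u$, then $\lambda([r,v])\le i$. So $[r,v]$ is free for $b$, and we stop.
- Otherwise $[r,v]\subseteq N(b)$, and we continue with the rest of the path, if any.

The value of $i$ never increases. Suppose that two consecutive rounds of the second kind had the same $i$, with roots $r$ and then $r'$. Then $\lambda([r',r])\le i$, so $r$ would have joined its parent's component, which is impossible. Hence each $i$ is used at most twice.

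The outputs therefore form $2(K+1)$ graphs. In each of them, $i$ is fixed, and every $b$ has at most one path, running from the root of an $i$-component down to a node $v_b$. A vertex $a$ is adjacent to $b$ exactly when $v_b$ lies in the subtree of $a$'s node within its component. After swapping sides, the graph is laminar. □

**Lemma 11.** *Capped graphs reduce to vertical graphs.*

*Proof.* Define $D_i(C)=\{a\in C:\lambda(C[y_a])=i\}$. For $N(b)=C[t]$, set $N_i(b)=D_i(C)$ if $i\le\lambda(C[t])$, and $N_i(b)=\emptyset$ otherwise.

The union of the sets $N_i(b)$ contains $C[t]$. If nonempty, it equals $C[y_a]$ for its highest element $a$, so its grade is at most $\lambda(C[t])$. It is therefore free for $b$.

Fix $i$, and map each non-isolated $b$ to its set $C$, viewed as a node of the inclusion forest of the laminar family. The sets containing a given $a$ form a path on which $\lambda(C[y_a])$ is monotone. Those with $a\in D_i(C)$ thus form a subpath. After swapping sides, the $i$-th graph is vertical. □

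**Lemma 12.** *Three-sided graphs reduce to capped graphs.*

*Proof.* We construct partitions $\mathcal P(i,t)$ of $A$ into intervals. Go through the thresholds $t$ in decreasing order. For each $t$, put $\mathcal P(K,t)=\{A\}$ and then treat $i=K-1,\dots,0$ in turn.

To obtain $\mathcal P(i,t)$, start from the level-$i$ partition of the previous threshold, or from singletons if there is none. Repeatedly merge two adjacent intervals if they lie in the same member of $\mathcal P(i+1,t)$ and their union $C$ satisfies $\lambda(C[t])\le i$. By induction:

- $\mathcal P(i,t)$ refines $\mathcal P(i+1,t)$;
- every non-singleton $C\in\mathcal P(i,t)$ has $\lambda(C[t])\le i$;
- for fixed $i$, the intervals of all the $\mathcal P(i,t)$ form a laminar family.

To cover $N(b)=I[t]$, descend from $A\in\mathcal P(K,t)$ through the intervals that meet $I$. At $C\in\mathcal P(i,t)$:

1. If $C\subseteq I$, output $C[t]$.
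2. Otherwise, if $\lambda((C\cap I)[t])\ge i$, output $C[t]$. This set is free for $b$, because $C$ is not a singleton.
3. Otherwise, visit the members of $\mathcal P(i-1,t)$ inside $C$. At most one of them lies inside $I$, since two adjacent ones would have been merged.

An interval in case 2 or 3 contains an endpoint of $I$. The outputs come from disjoint intervals, so case 2 occurs at most twice overall. Each level has at most two intervals in case 3, and hence at most four outputs. We obtain $4(K+1)$ capped graphs satisfying (1). □

### 4.2 Proof of Theorem 2

Call $G$ an *octant graph* if its vertices can be placed in $\mathbb{R}^3$ so that $ab$ is an edge exactly when $a\preccurlyeq b$. Call it an *antichain graph* if, in addition, the locations used by $A$ form an antichain. Several vertices may share a location. Section 5 will prove:

**Lemma 13.** *Every finite antichain $A\subset\mathbb{R}^3$ has four linear orders with the following property. For each $b\in\mathbb{R}^3$, the set $\{a\in A:a\preccurlyeq b\}$ is a union of at most 40 sets of the form $\{a\in I:a_j\le b_j\}$, where $I$ is an interval of one of the orders and $j\in\{1,2,3\}$.*

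An antichain graph is thus a union of $40\cdot4\cdot3$ three-sided graphs. By Lemmas 8–12, antichain graphs are repairable.

**Lemma 14.** *Octant graphs reduce to antichain graphs.*

*Proof.* Fix a grade $i$. Among the neighborhoods of grade $i$, take the distinct inclusion-maximal ones, and choose one vertex $b^*$ for each. The chosen vertices lie on an antichain, because comparable points have nested neighborhoods.

Move each $b$ with $\lambda(N(b))=i$ to a chosen $b^*$ with $N(b)\subseteq N(b^*)$, and make all other vertices of $B$ isolated. The new neighborhood of $b$ is free for $b$. After swapping sides and negating coordinates, we have an antichain graph. The $K+1$ graphs obtained in this way satisfy (1). □

Hence octant graphs are repairable. For $d\le3$, $G_P$ is an octant graph, so Lemma 7 gives an $(\epsilon,\epsilon^{O(1)})$-detector. Theorem 2 follows from Lemma 6 after rescaling $\epsilon$.

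## 5 DECOMPOSING AN OCTANT

This section proves Lemma 13. We place $A$ on a monotone surface, where octants look like triangles, and build a triangular quadtree on that surface. Viewing a three-dimensional order through three families of planar cones goes back to Schnyder [11].

### 5.1 A Triangular Quadtree

For a small $\kappa>0$, define
$$F(p)=\max_{a\in A}\Big(\min_j\,(p_j-a_j)+\kappa\sum_j(p_j-a_j)\Big).$$
Since $A$ is an antichain, $F$ vanishes on $A$ when $\kappa$ is small enough. Raising one coordinate by $t$ raises $F$ by between $\kappa t$ and $(1+\kappa)t$. So the surface $\Sigma=\{F=0\}$ projects homeomorphically onto each coordinate plane.

Write $p<u$ for strict inequality on every axis. A *cell* is a set of one of two kinds:

- an *upright* cell $\Delta(u)=\{p\in\Sigma:p<u\}$, where $F(u)>0$;
- an *inverted* cell $\nabla(l)=\{p\in\Sigma:p>l\}$, where $F(l)<0$.

The point $u$ or $l$ is the cell's *apex*.

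**Splitting an upright cell.** For $C=\Delta(u)$, there is a point $l<u$ with
$$F(u_1,l_2,l_3)=F(l_1,u_2,l_3)=F(l_1,l_2,u_3)=0. \tag{3}$$
To see this, note that the first two equations determine $l_2$ and $l_1$ as continuous, strictly decreasing functions of $l_3$. When $F(u_1,u_2,l_3)=0$, the third expression equals $F(u)>0$. When $l_3=u_3$, it is smaller than the second expression and hence negative. The intermediate value theorem gives $l$.

The children of $C$ are the *middle* cell $C_0=\nabla(l)$ and the three upright *corner* cells $C_j=\{p\in C:p_j<l_j\}$. By (3), they are disjoint subsets of $C$. They cover every point of $C$ that shares no coordinate with $l$.

**Splitting an inverted cell.** Symmetrically, for $C=\nabla(l)$ there is $u>l$ with
$$F(l_1,u_2,u_3)=F(u_1,l_2,u_3)=F(u_1,u_2,l_3)=0 .$$
The children are the middle cell $C_0=\Delta(u)$ and the inverted corner cells $C_j=\{p\in C:p_j>u_j\}$. Every $p\in C_j$ has $p_i<u_i$ for $i\ne j$.

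**Termination.** Start from an upright cell containing $A$ and split forever. We claim that the diameters tend to zero. In this paragraph, constants may depend on $\kappa$.

Let the *size* of a cell be $|F(\text{apex})|$. A cell of size $s$ has diameter $O(s)$, and its projection has area $\Theta(s^2)$. The splitting equations force all three sides of the box $[l,u]$ to be $\Theta(s)$. The apex of each child is one box edge away from a zero of $F$, so each child has size $\Theta(s)$. Every child thus takes at least a fixed fraction of its parent's area. As the four children are disjoint, areas decrease geometrically, which proves the claim.

**General position.** We may assume that each $b_j$ is the $j$-th coordinate of some point of $A$. Add a tiny $\theta$ to every $b_j$. Then $a_j\le b_j$ becomes $a_j<b_j$, and all such comparisons survive moving the points of $A$ by less than $\theta$.

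Move the points along $\Sigma$ so that, on each axis, their coordinates differ from each other and from those of the countably many apexes. Finally, truncate the tree at a depth where each cell holds at most one point of $A$.

Let $Q=\{p\in\Sigma:p<b\}$. We say that axis $j$ is *idle* on a set $W$ if $p_j<b_j$ for all $p\in W$. On $\Delta(u)$, this means $u_j\le b_j$. A *piece* is a set of the form allowed in Lemma 13.

### 5.2 The Four Orders

The order $\sigma_0$ is a depth-first order of the tree, so the points of each cell form an interval. We now define $\sigma_3$. The orders $\sigma_1$ and $\sigma_2$ are obtained by permuting the axes.

For an upright non-leaf cell $C$, split as in (3), define
$$R(C)=\{p\in\Sigma:\ l_1<p_1<u_1,\ \ l_2<p_2<u_2\}.$$
By (3), $R(C)$ lies in $C$, contains $C_0$ and $C_3$, and misses $C_1$ and $C_2$.

A *shelf* is an inverted cell or a set $R(C)$. The shelves form a laminar family. Identify each with its projection to axes 1 and 2. A shelf $W$ is then a bounded open subset of the open quadrant above its *corner* $(l_1,l_2)$, and it is downward closed within that quadrant. Let $\rho(W)$ be the supremum of the first coordinate on $W$.

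Sweep the second coordinate downward, maintaining a list of points sorted by a real *position*:

- On reaching $a_2$, insert $a$ with position $a_1$.
- On reaching the corner of a shelf $W$, reset all positions in $(l_1,\rho(W))$ to $l_1$, without reordering the list. Shelves with equal $l_2$ are processed in decreasing order of $l_1$.

The final list is $\sigma_3$. Positions never increase, so
$$a_1<a'_1\ \text{ and }\ a_2>a'_2\quad\Longrightarrow\quad a\text{ precedes }a'\text{ in }\sigma_3. \tag{4}$$

**Lemma 15.** *If axis 3 is idle on a shelf $W$, then $A\cap W\cap Q$ is covered by two pieces contained in $Q$.*

*Proof.* Assume $A\cap W\neq\emptyset$, and let $(l_1,l_2)$ be the corner of $W$. We first show that every $a\in A\cap W$ has position $l_1$ right after $W$ is processed.

If not, an earlier shelf $W'$, with corner $(l'_1,l'_2)$, moved $a$ from a position at least $l_1$ to $l'_1<l_1$. Then $\rho(W')>l_1$ and $a_2>l'_2$, and the tie rule gives $l'_2>l_2$. For small $\tau>0$, the point $(l_1+\tau,\,l'_2+\tau)$ lies in both shelves by downward closure. Yet neither shelf contains the other, because $l'_1<l_1$ and $l_2<l'_2$. This contradicts laminarity.

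Let $I$ be the smallest interval of $\sigma_3$ containing $A\cap W$. Points with equal positions stay equal, and nothing is later inserted between them. So every $a\in I$ had position $l_1$ right after $W$ was processed, which implies $a_1>l_1$ and $a_2>l_2$. Thus $a_3$ is smaller than the third coordinate of the point of $\Sigma$ over the corner. That coordinate is the supremum of $p_3$ on $W$, so $a_3<b_3$.

It remains to enforce $a_1<b_1$ and $a_2<b_2$ on $I$. By (4), every point that fails only the second condition precedes every point that fails only the first. Cut $I$ between these two groups. On the front part the second condition implies the first, and on the back part the first implies the second. So $I\cap Q$ is a union of two pieces. □

**Lemma 16.** *If some axis is idle on a cell $C$, then $A\cap C\cap Q$ is covered by four pieces contained in $Q$.*

*Proof.* Say axis 3 is idle. If $C$ is inverted, apply Lemma 15.

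Let $C$ be upright. While $C$ is not a leaf and $b_j\le l_j$ for some $j\in\{1,2\}$, replace $C$ by $C_j$, which contains $C\cap Q$. If we reach a leaf, at most one point remains, and it forms a piece.

Otherwise $b_1>l_1$ and $b_2>l_2$. Then two axes are idle on each of $C_1$ and $C_2$, so each gives one piece in $\sigma_0$. The remaining points lie in $R(C)$, which gives two pieces by Lemma 15. □

### 5.3 Proof of Lemma 13

Call a cell *hard* if it meets $Q$ and has no idle axis. If the root is not hard, we are done by Lemma 16. The parent of a hard cell is hard. Moreover, a hard cell $C$ has at most one hard child:

- **$C$ is upright.** Then $b<u$, so $Q\subseteq C$. If $b_j\le l_j$ for some $j$, then $Q\subseteq C_j$. Otherwise axis $j$ is idle on $C_j$ for every $j$, and only $C_0$ can be hard.
- **$C$ is inverted.** Let $J=\{j:b_j>u_j\}$. A corner cell $C_j$ with $j\notin J$ misses $Q$. An axis $i\in J$ is idle on all children other than $C_i$. So $C_0$ can be hard only if $J=\emptyset$, and $C_j$ only if $J=\{j\}$.

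The hard cells therefore form a path from the root. Call a non-hard child of a hard cell a *side cell* if it meets $Q$. We count the side cells.

Let $C^\star$ be the last upright cell on the path. Since $Q\subseteq C^\star$, the cells before it have no side cells. The last cell of the path has at most four, and $C^\star$ has at most three if it is not last.

Every other step goes from an inverted cell to a corner child $C_j$, with $J=\{j\}$. Its only possible side cell is $C_0$, and
$$C_0\cap Q=\{p\in Q:p_j<u_j\}.$$
For two steps with the same $j$, these sets are nested. They are also disjoint, because they lie in disjoint cells. Hence at most one of them is nonempty for each $j$.

There are thus at most $4+3+3=10$ side cells, and Lemma 16 gives at most 40 pieces. If the path ends in a leaf, the at most one point of that leaf takes the place of its four side cells. □

## 6 FOUR DIMENSIONS NEED $(\log n)^{\Omega(1)}$ PROBES

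This section proves Theorem 1. The point set is the standard digit-reversal configuration behind the bounds in [3, 4, 5]. Hiding the structure behind a random addressing rule is an idea from lower bounds on the hypercube, such as [1].

### 6.1 The Hard Inputs

Let $r=2m$ be an even integer. Consider the $r^r$ *strings* in $\{0,\dots,r-1\}^r$. A *line* is a set of $r$ strings that agree outside one *wildcard* position. There are $r^r$ lines.

Let $\alpha(x)$ and $\beta(x)$ be the base-$r$ values of $x$ and of its reversal. Place the string $x$ at $(\alpha(x),-\alpha(x),\beta(x),-\beta(x))$. Place each line at the coordinatewise maximum of its strings.

A line dominates $x$ exactly when $x$ has the line's prefix and suffix, that is, when $x$ belongs to the line. There are no other dominance pairs. We have $n=2r^r$, so $r=\Theta(\log n/\log\log n)$.

Group the positions into $m$ *blocks* of two. In each block, choose one position uniformly at random as the *key*, and call the other the *spare*. Strings that agree on all keys form a *bucket*. Each bucket receives an independent uniform *secret* $c\in\mathbb Z_r^m$. A string *hits* block $s$ if its spare digit in that block equals $c_s$.

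- A string is *active* if it hits exactly one block.
- A line is *active* if its wildcard is a spare and its strings hit no block other than the wildcard's.

Each active line contains exactly one active string, and each active string lies on exactly one active line. Call such a pair a *couple*. The number of couples is
$$r^r\cdot\frac mr\Big(1-\frac1r\Big)^{m-1}\ \ge\ \frac n8 .$$
Inactive strings always get label 0 and inactive lines get label 1. Hence only couples can be violated.

**The bound for Problem 3.** Label the couples so that all are violated, which gives $k^*\ge n/8$. A fixed dominance pair is a couple with probability at most $1/r$. So some outcome has $k_H\le|H|/r$, which forces $|H|=\Omega(rn)$.

**Two distributions.** In $\mathcal D_{yes}$, the two members of each couple share one fair random bit as their label, and $k^*=0$. In $\mathcal D_{no}$, they receive independent fair bits, and $k^*\ge n/40$ with probability $1-o(1)$. A solution to Problem 1 or 2 with $\epsilon=1/100$ distinguishes the two. By Yao's principle, Theorem 1 follows from:

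**Lemma 17.** *For a deterministic algorithm with at most $q$ probes, the acceptance probabilities under $\mathcal D_{yes}$ and $\mathcal D_{no}$ differ by at most $0.1+O(q^2/r)$.*

### 6.2 Proof of Lemma 17

Assume that no probe is repeated. Represent each probe by a string $x$, using digit 0 at the wildcard of a line.

We generate the input lazily. A block is *exposed* once its key has been drawn. We keep a list of *founders*, which are earlier strings, any two of which differ at an exposed key. A probe $x$ is handled as follows.

1. If the probe is a line, expose the block of its wildcard.
2. At most one founder $f$ agrees with $x$ at all exposed keys. While such an $f$ exists and differs from $x$ in an unexposed block, expose the first such block.
3. If $f$ still exists, then $x$ is in the bucket of $f$ and equals $f$ on all unexposed blocks. Otherwise $x$ is in a new bucket and becomes its founder.

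Each exposure in step 2 separates $x$ from $f$ with probability at least 1/2. So the final set $E$ of exposed blocks has expected size at most $3q$.

Draw independent uniform vectors $e^1,\dots,e^q\in\mathbb Z_r^m$. Let the secret of the $t$-th founder's bucket be that founder's vector of spare digits plus $e^t$. Given the keys, these secrets are uniform and independent, as required. Let $N_t$ be the number of zeros in $e^t$.

Now consider an *ideal run*, in which a probe in the $t$-th bucket is answered as follows. A string is treated as active iff $N_t=1$. A line is treated as active iff its wildcard is a spare and $N_t=0$. Each active probe receives the next bit of a fair random sequence, and each inactive probe receives its default label.

Call the ideal run *bad* if, for some probe $x$ with the $t$-th founder $f$ and some $s\in E$, the entry $e^t_s$ equals either 0 or the spare digit of $x$ minus that of $f$ in block $s$.

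Suppose that the run is not bad. Then each probe in the $t$-th bucket hits exactly $N_t$ blocks, none of them in $E$, so its activity was judged correctly. No couple is probed in full, because the string of a couple hits the block of its line's wildcard, and that block would be in $E$. By induction over the probes, the lazy runs under both $\mathcal D_{yes}$ and $\mathcal D_{no}$, driven by the same randomness, coincide with the ideal run.

It remains to bound the probability of a bad run. The ideal run depends on $e^t$ only through $N_t$. Condition on the keys, the bits, and all the $N_t$. Then $e^t_s$ is zero with probability $N_t/m$, and takes any given nonzero value with probability at most $1/(r-1)$. So the run is bad with conditional probability at most
$$|E|\Big(\frac1m\sum_{t=1}^qN_t+\frac q{r-1}\Big).$$
Since $\mathbf E[N_t]=1/2$, Markov's inequality gives $|E|\le60q$ and $\sum_tN_t\le10q$ with probability at least 0.9. The lemma follows. □

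## 7 CONCLUSIONS

The cost of finding an accurate monotone classifier depends on the width, but the cost of measuring its accuracy can be bounded through the dimensionality. With at most three similarity scores, a constant number of labels suffices on every input. With four or more, the worst-case cost is polylogarithmic in $n$. We have not determined the exact exponent of $\log n$ for $d\ge4$, nor whether estimation for $d\le3$ is possible with $\mathrm{poly}(1/\epsilon)$ probes.

## REFERENCES

[1] A. Belovs and E. Blais. 2016. A polynomial lower bound for testing monotonicity. In *STOC*.

[2] H. Black, D. Chakrabarty, and C. Seshadhri. 2020. Domain reduction for monotonicity testing: A $o(d)$ tester for Boolean functions in $d$-dimensions. In *SODA*.

[3] P. Chalermsook, L. Orgo, and M. Zarsav. 2025. On geometric bipartite graphs with asymptotically smallest Zarankiewicz numbers. arXiv:2510.20737.

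[4] T. M. Chan and S. Har-Peled. 2023. On the number of incidences when avoiding an induced biclique in geometric settings. In *SODA*.

[5] B. Chazelle. 1990. Lower bounds for orthogonal range searching: I. The reporting case. *JACM* 37, 2.

[6] T. Colcombet. 2007. A combinatorial theorem for trees. In *ICALP*.

[7] Y. Dodis, O. Goldreich, E. Lehman, S. Raskhodnikova, D. Ron, and A. Samorodnitsky. 1999. Improved testing algorithms for monotonicity. In *RANDOM*.

[8] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. 2002. Monotonicity testing over general poset domains. In *STOC*.

[9] A. Goel, M. Kapralov, and S. Khanna. 2012. On the communication and streaming complexity of maximum bipartite matching. In *SODA*.

[10] S. Halevy and E. Kushilevitz. 2007. Distribution-free property-testing. *SIAM J. Comput.* 37, 4.

[11] W. Schnyder. 1989. Planar graphs and poset dimension. *Order* 5.

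[12] H. D. Sherali and W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 3.

[13] I. Simon. 1990. Factorization forests of finite height. *Theor. Comput. Sci.* 72, 1.

[14] Y. Tao. 2018. Entity matching with active monotone classification. In *PODS*.

[15] Y. Tao. 2025. Monotone classification with relative approximations. arXiv:2506.10775.

[16] Y. Tao and Y. Wang. 2021. New algorithms for monotone classification. In *PODS*.

[17] Y. Yoshida, M. Yamamoto, and H. Ito. 2012. Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM J. Comput.* 41, 4.

## A COMPUTING THE DETECTOR

We show that, for $d\le3$, an $(\epsilon,\epsilon^{O(1)})$-detector can be computed in $n^{\mathrm{poly}(1/\epsilon)}$ time. The tool is a Sherali–Adams relaxation [12].

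**Repairs are local.** An *$s$-local assignment* specifies a joint distribution for every collection of at most $s$ events, consistently on common subcollections. Every Boolean formula in at most $s$ events then has a well-defined probability.

Among Lemmas 8–14, only Lemmas 8 and 9 use probability.

- In Lemma 8, every formula and inequality involves at most $1/\epsilon+2$ events. The two final formulas on an edge are logically incompatible.
- In Lemma 9, restrict (2) to $|S|\le1/\eta$. The greedy additions respect this bound, because the score stays non-negative. Every formula and inequality before the recursive repairs involves at most $2/\eta+2$ events. Each final event is a conjunction of $m$ recursively repaired events.

The recursion has constant depth. So there are $s=\mathrm{poly}(1/\epsilon)$ and $\delta=\epsilon^{O(1)}$ with the following property. Every $s$-local assignment on $G_P$ with overlap at most $\delta$ has an $(\epsilon/3)$-repair $X'_q,Z'_p$ given by formulas in at most $s$ events each, logically incompatible on every edge.

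**The linear program.** Give each $p\in P$ a variable $\xi_p$, whose value is "none" or a dominance pair containing $p$. Let $\mathcal K$ be the polytope of consistent distributions on all sets of at most $2s+2$ variables such that:

- for each pair $e=(q,p)$, the events $\xi_q=e$ and $\xi_p=e$ coincide almost surely;
- $\sum_{e=(q,p)}\Pr[\xi_q=e]\ge\epsilon n$.

Every large matching defines a point of $\mathcal K$. Let $X_q$ be the event that $q$ is the lower end of $\xi_q$, and $Z_p$ the event that $p$ is the upper end of $\xi_p$.

If a point of $\mathcal K$ had overlap at most $\delta$, its repair would give, for each $e=(q,p)$,
$$\Pr[\xi_q=e]\ \le\ \Pr[\xi_q=e\text{ and not }X'_q]+\Pr[\xi_p=e\text{ and not }Z'_p].$$
Summing over $e$ yields $\epsilon n\le2\epsilon n/3$, which is false.

Minimizing the overlap over $\mathcal K$ is therefore a linear program of size $n^{O(s)}$ with value above $\delta$. Its optimal dual multipliers on the overlap constraints form a distribution $\pi$ with $\sum_{(q,p)}\pi(q,p)\Pr[X_q\cap Z_p]\ge\delta$ throughout $\mathcal K$. In particular, $\pi$ is an $(\epsilon,\delta)$-detector. □
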